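# A Short Convergence Proof for Multi-Rate Decentralized and Federated Optimization: A Small-Gain Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many distributed algorithms arise by sampling a consensus loop and a local computation loop at two different rates. The main theorem of Zhang, Hong and Elia states that sufficiently fast sampling preserves the convergence rate of the underlying continuous-time system. Their proof has three long case analyses, and a further case is omitted. In this work, we give one short argument for all sampling patterns. It compares the sampling errors with the integrated squared speed of the state, and it bounds that speed by using the descent of the local objectives. The argument also covers aperiodic sampling and bounded delays. Our explicit coefficients differ from the original ones, and we show by examples that such a correction is necessary.

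## 1 Introduction

In distributed optimization, $N$ agents on a connected graph cooperate to minimize the average of their smooth, possibly non-convex, local functions:

$$
\min_{x_1,\dots,x_N\in\mathbb R^{d_x}}\ \frac1N\sum_{i=1}^N f_i(x_i)\qquad \text{s.t.}\quad x_1=\dots=x_N. \tag{1}
$$

Algorithms for (1) differ in how they interleave communication and computation.

a) Decentralized methods, such as decentralized gradient descent [2], take one step of each in turn.

b) Federated methods, such as Scaffold [3], take many local steps per communication step.

c) Rate-optimal methods, such as xFilter [4], take many communication steps per local step.

Zhang, Hong and Elia [1] model these patterns by one feedback system whose two loops have sampling intervals $\tau_g$ and $\tau_\ell$; see [5] for a stochastic counterpart. Their main result, [1, Theorem 2], transfers the continuous-time convergence rate to the sampled system under five properties, P1–P5. (All references to [1] are to its arXiv version.)

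That proof changes with the sampling pattern. Sampled communication is handled by a nonlinear differential inequality for a ratio of norms, as in [6, 7], together with generalized Hessians. Sampled computation is handled by matrix exponentials, and sampling of both loops by nested recursions. We know of no simpler proof in the literature. It is natural to ask whether a single estimate can replace all three.

### 1.1 Contribution of This Work

We prove the discretization theorem from P1–P5 without invoking any result of [1].

**1)** The proof has no cases. It consists of the sampling estimate (9) and two short lemmas. It uses only the Cauchy–Schwarz inequality, completion of squares and elementary integration.

**2)** It covers every sampling pattern, including the one whose proof is omitted in [1]. The two intervals need not be commensurate, and the gains need not be constant between samples.

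**3)** It repairs the statement. We do not reproduce the coefficient formulas of [1, Lemmas 1–3], because the theorem is false with those formulas. Also, for arbitrary time-varying coefficients, the rate must be expressed through their pointwise minimum. Section 4.2 explains both points.

The tools have a long history. The model, the energy function, and the splitting of its derivative into a nominal term and a sampling error are from [1]. Bounding a delay or hold error by the $L^2$ norm of a derivative is the input–output method for delay systems [8, 9, 10]. A discrete analogue appears in the analysis of asynchronous gradient methods [11, Sec. 7.5]. Our second lemma adapts the classical proof that output strict passivity implies finite $L^2$ gain [12, Ch. 6]. Its storage function, the sum of the local objectives, is familiar from [2].

Passivity and dissipativity have also been applied to convex distributed problems [13, 14], and sample-and-hold gradient flows have been analyzed under the Polyak–Łojasiewicz condition [15]. Our observation is that P4 already supplies the passivity needed for the general theorem of [1].

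**Notations, Assumptions.** Let $\mathbf x=[x_1;\dots;x_N]$, $\bar{\mathbf x}=\frac1N\sum_i x_i$ and $f=\frac1N\sum_i f_i$. The averaging projection $R=\mathbf 1\mathbf 1^T/N$ acts blockwise on stacked variables. We fix a horizon $T>0$ and write $\|h\|_T^2=\int_0^T\|h(t)\|^2\,\mathrm dt$.

As in [1], each $f_i$ has a Lipschitz gradient, is coercive, and is bounded below by a constant $\underline f_i$. We put $f^\star=\min f$. The functions $\eta_g,\eta_\ell,\alpha,\gamma_1,\gamma_2$ below are measurable, and they are bounded above and away from zero on bounded intervals.

## 2 Continuous-time System

This section recalls the model and the hypotheses of [1].

### 2.1 System Description

Agent $i$ holds $x_i$ and auxiliary variables $v_i,z_i$. Let $\mathbf y=[\mathbf x;\mathbf v]$, and let $\mathbf s=[\mathbf y;\mathbf z]$ be the full state. We track three scalar signals:

$$
a=\|\nabla f(\bar{\mathbf x})\|,\qquad b=\|(I-R)\mathbf y\|,\qquad g=\Big(\sum_{i=1}^N\|\nabla f_i(x_i)\|^2\Big)^{1/2}. \tag{2}
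$$

The *stationarity gap* is $a^2+b^2$.

The global consensus feedback loop (GCFL) has output $u_g=[G_g(\mathbf y);0]$, where the zero block corresponds to $\mathbf z$. The local computation feedback loop (LCFL) has output $u_\ell$, which collects the signals

$$
G_\ell(x_i,v_i,z_i;f_i)=[u_{i,\ell,x};u_{i,\ell,v};u_{i,\ell,z}]
$$

in the same order as $\mathbf s$. With gains $\eta_g(t),\eta_\ell(t)>0$, the dynamics are

$$
\dot{\mathbf s}=-\eta_g u_g-\eta_\ell u_\ell. \tag{3}
$$

### 2.2 The Two Feedback Loops

**P1 (Control Signal Direction).** For some $C_g>0$ and all $\mathbf y$, we have $\langle (I-R)\mathbf y,G_g(\mathbf y)\rangle\ge C_g\|(I-R)\mathbf y\|^2$ and $R\,G_g(\mathbf y)=0$.

**P2 (Linear Operator).** $G_g(\mathbf y)=W_A\mathbf y$ for a symmetric matrix $W_A$ with eigenvalues in $[-1,1]$.

We use P1 and P2, including the symmetry, only through the consequences that [1] also works with:

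$$
RW_A=0,\qquad \|W_A\mathbf y\|=\|W_A(I-R)\mathbf y\|\le\|(I-R)\mathbf y\|. \tag{4}
$$

**P3 (Lipschitz Smoothness).** Each $G_\ell(\cdot\,;f_i)$ is $L$-Lipschitz.

**P4 (Control Signal Direction and Size).** The system is initialized so that, along its trajectory,

$$
\langle\nabla f_i(x_i(t)),u_{i,\ell,x}(t)\rangle\ge\alpha(t)\|\nabla f_i(x_i(t))\|^2\qquad\text{for all } i,
$$

where $\alpha>0$ and $\int_0^\infty\alpha=\infty$. At every state, the norms of $u_{i,\ell,x},u_{i,\ell,v},u_{i,\ell,z}$ are at most $C_x,C_v,C_z$ times $\|\nabla f_i(x_i)\|$, respectively.

Define $C=(C_x^2+C_v^2+C_z^2)^{1/2}$ and $\Phi=\sum_i\big(f_i(x_i)-\underline f_i\big)\ge0$. Taking gradients with respect to $\mathbf s$ and summing P4 over the agents gives

$$
\|\nabla\Phi\|=g,\qquad \langle\nabla\Phi,u_\ell\rangle\ge\alpha g^2,\qquad \|u_\ell\|\le Cg. \tag{5}
$$

### 2.3 The Energy Function

The energy is $\mathcal E=f(\bar{\mathbf x})-f^\star+\frac12b^2\ge0$. Its gradient is a sum of two orthogonal vectors:

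$$
\nabla\mathcal E=\big[\tfrac1N\mathbf 1\otimes\nabla f(\bar{\mathbf x});0;0\big]+\big[(I-R)\mathbf y;0\big],\qquad \|\nabla\mathcal E\|^2=\frac{a^2}{N}+b^2. \tag{6}
$$

Let $D=\langle\nabla\mathcal E,\eta_gu_g+\eta_\ell u_\ell\rangle$. This is the rate at which (3) dissipates energy at the current state.

**P5 (Energy Function Reduction).** There are $\gamma_1(t),\gamma_2(t)>0$ such that, along the trajectory,

$$
\int_0^tD\ \ge\ \int_0^t\big(\gamma_1a^2+\gamma_2b^2\big)\qquad\text{for all }t\ge0.
$$

*Remark 1.* The trajectory in P4 and P5 is that of the system being analyzed, so from now on it is the sampled trajectory. The proofs in [1, Appendix A] apply P5 in exactly this way. Example 2 in Appendix B shows that the theorem fails if the first inequality of P4 is not imposed there as well. Both properties hold along every trajectory if the corresponding pointwise inequalities hold at every state.

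## 3 System Discretization

### 3.1 Modeling the Sampling Error

With a zero-order hold in each loop, the system becomes

$$
\dot{\mathbf s}(t)=-\eta_g(t)\,u_g(t_g)-\eta_\ell(t)\,u_\ell(t_\ell), \tag{7}
$$

where $t_g,t_\ell\in[0,t]$ are the latest sampling times of the two loops. We require only that they are measurable functions of $t$ with

$$
t-t_g\le\tau_g,\qquad t-t_\ell\le\tau_\ell .
$$

A zero interval means that the loop runs continuously. This includes all five cases of [1]: $\tau_\ell=0$; $\tau_g=0$; $\tau_g=\tau_\ell$; $\tau_g=Q\tau_\ell$; and $\tau_\ell=K\tau_g$. The trajectory is continuous and the gains are bounded on $[0,T]$, so

$$
S:=\|\dot{\mathbf s}\|_T<\infty .
$$

Introduce the errors $e_g(t)=\eta_g(t)(u_g(t)-u_g(t_g))$ and $e_\ell(t)=\eta_\ell(t)(u_\ell(t)-u_\ell(t_\ell))$. Then (7) reads

$$
\dot{\mathbf s}=-\eta_gu_g-\eta_\ell u_\ell+e_g+e_\ell. \tag{8}
$$

Let $d_g(t)=\|\mathbf s(t)-\mathbf s(t_g)\|/\tau_g$, with $d_g=0$ if $\tau_g=0$, and define $d_\ell$ likewise. For $\tau_g>0$, the Cauchy–Schwarz inequality and a change in the order of integration give

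$$
\|d_g\|_T^2\le\int_0^T\frac1{\tau_g}\int_{\max\{0,t-\tau_g\}}^t\|\dot{\mathbf s}(r)\|^2\,\mathrm dr\,\mathrm dt\le S^2,
$$

and the same holds for $d_\ell$. Define the effective stepsizes $\delta_g(t)=\tau_g\eta_g(t)$ and $\delta_\ell(t)=L\tau_\ell\eta_\ell(t)$. By (4) and P3,

$$
\|e_g\|\le\delta_gd_g,\qquad \|e_\ell\|\le\delta_\ell d_\ell,\qquad \|d_g\|_T\le S,\qquad \|d_\ell\|_T\le S. \tag{9}
$$

Nothing else about the sampling pattern will be used.

### 3.2 Convergence of the Discretized System

We state two lemmas, whose proofs are in Appendix A. The first measures the energy cost of sampling in terms of $S$.

**Lemma 1 (Energy bound).** *Suppose that (7) satisfies P1–P3 and P5. For every constant $\omega>0$,*

$$
\int_0^T\left[\Big(\gamma_1-\frac{\delta_\ell^2}{2N\omega}\Big)a^2+\Big(\gamma_2-\frac{\delta_g^2+\delta_\ell^2}{2\omega}\Big)b^2\right]\mathrm dt\le\mathcal E(0)+\omega S^2 .
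$$

The second lemma bounds $S$ by the consensus error and the initial state. Define

$$
\mu(t)=\sup_{t\le r\le T}\ \eta_\ell(r)\Big(1+\frac C{\alpha(r)}\Big),\qquad \kappa(t)=\frac{\mu(t)}{\eta_\ell(t)}. \tag{10}
$$

If $\alpha$ is constant and the local gain is nonincreasing, then $\kappa$ is just the constant $1+C/\alpha$.

**Lemma 2 (Speed bound).** *Suppose that (7) satisfies P1–P4, and that*

$$
\kappa\delta_g\le\tfrac14,\qquad \kappa\delta_\ell\le\tfrac14\qquad\text{on }[0,T]. \tag{11}
$$

*Then $S^2\le4\|\kappa\eta_gb\|_T^2+4C\mu(0)\Phi(0)$.*

Combining the lemmas gives the main result.

**Theorem 1 (Convergence of the discretized system).** *Suppose that (7) satisfies P1–P5, and that $\tau_g,\tau_\ell\ge0$ satisfy (11). For any $\omega>0$, define*

$$
\hat\gamma_1=\gamma_1-\frac{\delta_\ell^2}{2N\omega},\qquad 
\hat\gamma_2=\gamma_2-\frac{\delta_g^2+\delta_\ell^2}{2\omega}-4\omega\kappa^2\eta_g^2, \tag{12}
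$$

*and $\mathcal E_0=\mathcal E(0)+4\omega C\mu(0)\Phi(0)$. Then*

$$
\int_0^T\big(\hat\gamma_1a^2+\hat\gamma_2b^2\big)\,\mathrm dt\le\mathcal E_0. \tag{13}
$$

*In particular, if $\hat\gamma_1,\hat\gamma_2>0$, then*

$$
\min_{t\in[0,T]}\Big\{\|\nabla f(\bar{\mathbf x}(t))\|^2+\|(I-R)\mathbf y(t)\|^2\Big\}\le\frac{\mathcal E_0}{\int_0^T\min\{\hat\gamma_1,\hat\gamma_2\}\,\mathrm dt}. \tag{14}
$$

*Proof.* Substitute Lemma 2 into Lemma 1 and move the term in $b$ to the left. This is (13). Its integrand is at least $\min\{\hat\gamma_1,\hat\gamma_2\}(a^2+b^2)$, which gives (14). ∎

The conditions on the intervals hold whenever sampling is fast enough. Indeed, take $\omega=\tau:=\max\{\tau_g,\tau_\ell\}$. As $\tau\to0$, condition (11) eventually holds, and $\hat\gamma_j=\gamma_j-\mathcal O(\tau)$ uniformly on $[0,T]$. When $\tau=0$, letting $\omega\to0$ recovers the continuous-time bound.

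The numerator $\mathcal E_0$ is bounded independently of $T$ when $\eta_\ell(1+C/\alpha)$ is bounded. For $\tau_\ell>0$, this already follows from (11). Then (14) gives the rate in the form stated in [1],

$$
\min_{t\in[0,T]}\{a^2+b^2\}=\mathcal O\left(\max\left\{\frac1{\int_0^T\hat\gamma_1},\ \frac1{\int_0^T\hat\gamma_2}\right\}\right). \tag{15}
$$

Here the pair (12) can be used directly if one coefficient is at most a fixed multiple of the other, as in both rate regimes considered in [1]. In general, (15) holds with both coefficients replaced by their pointwise minimum.

## 4 Application and Discussion

Nothing in this section is needed for the proof of Theorem 1.

### 4.1 Choosing the Sampling Intervals

For time-invariant parameters, the two intervals can be chosen independently.

**Corollary 1.** *Suppose that P1–P5 hold with constant $\eta_g,\eta_\ell,\alpha,\gamma_1,\gamma_2$. Let $\tilde\gamma=\min\{\gamma_2,\sqrt{N\gamma_1\gamma_2}\}$ and $\omega=\gamma_2/(8\kappa^2\eta_g^2)$. If*

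$$
\tau_g\le\frac1{\kappa\eta_g}\min\Big\{\frac14,\frac{\gamma_2}{6\eta_g}\Big\},\qquad 
\tau_\ell\le\frac1{\kappa L\eta_\ell}\min\Big\{\frac14,\frac{\tilde\gamma}{6\eta_g}\Big\},
$$

*then $\min_{t\le T}\{a^2+b^2\}\le4\mathcal E_0/(T\min\{\gamma_1,\gamma_2\})$.*

*Proof.* Condition (11) holds. Substitution in (12) gives $\hat\gamma_1\ge(1-\frac19)\gamma_1$ and $\hat\gamma_2\ge(1-\frac29-\frac12)\gamma_2\ge\frac14\gamma_2$. Now apply (14). ∎

For fixed $\alpha$, this covers the two regimes of [1] with intervals independent of $T$. Parameters of order one give the rate $\mathcal O(1/T)$. The scaling $\eta_g,\gamma_2=\Theta(1)$ and $\eta_\ell,\gamma_1=\Theta(1/\sqrt T)$ gives $\mathcal O(1/\sqrt T)$. Neither needs a separate condition on $Q$ or $K$.

### 4.2 Comparison with the Original Statement

Theorem 1 differs from the statement in [1] in three ways. Appendix B gives an example for each.

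**1)** The communication interval is limited by the consensus gain. The coefficients of [1, Lemma 1] permit arbitrarily large $\eta_g$ at fixed $\tau_g$, and the system can then diverge (Example 1).

**2)** The admissible intervals depend on $\alpha$. Under P1–P5, this is unavoidable (Example 2).

**3)** The minimum in (14) is inside the integral. Without it, the bound can fail even in continuous time (Example 3).

The coefficients in [1] do not involve $\alpha$ because its proofs use an inequality of the form

$$
g\le B(a+b). \tag{16}
$$

This does not follow from smoothness. It fails at any consensus point where the local gradients cancel without vanishing.

When (16) does hold along the trajectory, our argument also gives coefficients free of $\alpha$, and Lemma 2 is unnecessary. For $\delta_g,\delta_\ell\le\frac14$, equations (4), (5), (8) and (9) yield

$$
S\le\|\eta_gb+BC\eta_\ell(a+b)\|_T+\tfrac12S,
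$$

so $S^2\le8\|BC\eta_\ell a\|_T^2+8\|(\eta_g+BC\eta_\ell)b\|_T^2$. Lemma 1 then gives the conclusions of Theorem 1 with $\mathcal E_0=\mathcal E(0)$ and

$$
\hat\gamma_1=\gamma_1-\frac{\delta_\ell^2}{2N\omega}-8\omega(BC\eta_\ell)^2,\qquad 
\hat\gamma_2=\gamma_2-\frac{\delta_g^2+\delta_\ell^2}{2\omega}-8\omega(\eta_g+BC\eta_\ell)^2 .
$$

Like those of [1], these coefficients depend only on the current values of the gains.

## 5 Conclusion

We have proved the discretization theorem for the double-feedback system, with corrected coefficients, by one argument for all sampling patterns. The speed of the state controls the sampling errors, and P4 controls the speed. Whether a particular algorithm satisfies P1–P5 is a separate question, which we have not re-examined.

## Appendix A. Proofs of Section 3

All differential relations below hold almost everywhere.

### A.1 Proof of Lemma 1

By (8), we have $\dot{\mathcal E}=-D+\langle\nabla\mathcal E,e_g+e_\ell\rangle$. Since $RW_A=0$, the error $e_g$ is orthogonal to the first vector in (6). Hence (9) and the inequality $pq\le p^2/(2\omega)+\omega q^2/2$ give

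$$
\begin{aligned}
\dot{\mathcal E}+D&\le b\,\delta_gd_g+\|\nabla\mathcal E\|\,\delta_\ell d_\ell\\
&\le\frac{\delta_g^2b^2+\delta_\ell^2(a^2/N+b^2)}{2\omega}+\frac\omega2\big(d_g^2+d_\ell^2\big).
\end{aligned}
$$

Integrate over $[0,T]$, and use P5, $\mathcal E(T)\ge0$ and $\|d_g\|_T,\|d_\ell\|_T\le S$. ∎

### A.2 Proof of Lemma 2

Regard $p=-\eta_gu_g+e_g+e_\ell$ as an input to the local loop, so that $\dot{\mathbf s}=-\eta_\ell u_\ell+p$. Put $X=C\eta_\ell g$ and $P=\|p\|$. By (10), we have $\alpha/C\ge1/(\kappa-1)$. Thus (5) gives

$$
\|\dot{\mathbf s}\|\le X+P,\qquad 
C\eta_\ell\dot\Phi\le C\eta_\ell\big(-\alpha\eta_\ell g^2+gP\big)\le-\frac{X^2}{\kappa-1}+XP .
$$

Square the first inequality and add $2\kappa$ times the second. Since $\mu=\kappa\eta_\ell$,

$$
\begin{aligned}
\|\dot{\mathbf s}\|^2+2C\mu\dot\Phi&\le P^2+2(\kappa+1)XP-\frac{\kappa+1}{\kappa-1}X^2\\
&=\kappa^2P^2-\frac{\kappa+1}{\kappa-1}\big(X-(\kappa-1)P\big)^2\ \le\ \kappa^2P^2 .
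\end{aligned} \tag{17}
$$

The function $\mu$ is positive and nonincreasing, and $\Phi\ge0$. Integration by parts therefore gives $-\int_0^T\mu\dot\Phi\le\mu(0)\Phi(0)$. Also, (4), (9) and (11) give

$$
\|\kappa P\|_T\le\|\kappa\eta_gb\|_T+\tfrac14S+\tfrac14S .
$$

Integrating (17), we obtain

$$
\begin{aligned}
S^2&\le\big(\|\kappa\eta_gb\|_T+\tfrac12S\big)^2+2C\mu(0)\Phi(0)\\
&\le2\|\kappa\eta_gb\|_T^2+\tfrac12S^2+2C\mu(0)\Phi(0).
\end{aligned}
$$

Since $S$ is finite, we may subtract $\frac12S^2$ from both sides. ∎

## Appendix B. Examples for Section 4.2

In all three examples, $N=2$, $\eta_\ell=1$, $G_g(\mathbf x)=(I-R)\mathbf x$, and there are no auxiliary variables. We write $J$ for the counterclockwise rotation of $\mathbb R^2$ by $\pi/2$.

**Example 1 (Large consensus gain).** Let $f_1(x)=f_2(x)=\frac12(x[1]^2+2x[2]^2)$ and $G_\ell=\nabla f_i$, and take $\tau_g=1$, $\tau_\ell=0$. Then P1–P5 hold at every state with $\alpha=\gamma_1=1$ and $\gamma_2=\eta_g$. The coefficients in [1, Lemma 1] are

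$$
1-\frac{q_{\max}^2}{2\eta_g}\qquad\text{and}\qquad\frac{\eta_g}2-\frac{q_{\max}^2}{2\eta_g},
$$

where $q_{\max}$ does not depend on $\eta_g$. Both are positive for large $\eta_g$.

Let $\Delta=x_1-x_2$, with $\Delta(0)=(1,1)$. For integers $k\ge0$, $r\in[0,1]$ and $j=1,2$, solving (7) gives

$$
\Delta_j(k+r)=\phi_j(r)\,\phi_j(1)^k,\qquad \phi_j(r)=(1+\eta_g/j)\,\mathrm e^{-jr}-\eta_g/j .
$$

For large $\eta_g$, both $|\phi_j(1)|$ exceed $1$. The only zero of $\phi_j$ is $j^{-1}\ln(1+j/\eta_g)$, and these two zeros are distinct. So $b^2=\|\Delta\|^2/2$ is bounded away from zero for all time, and it tends to infinity.

**Example 2 (Dependence on $\alpha$).** Label the agents by $\pm$ and write $x=(w,\xi)\in\mathbb R^2\times\mathbb R$. Let $\Pi$ be the projection onto the closed unit disc, and let $\chi(\xi)=\max\{1-|\xi|,0\}$. Define the objectives and local controllers by

$$
f_\pm=\tfrac12\|w-\Pi w\|^2+\tfrac12(\xi\pm1)^2,\qquad 
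G_\pm=\big(w-\Pi w+\chi(\xi)J\Pi w,\ \ \xi\pm|\xi|\big).
$$

The $f_\pm$ are convex and coercive, with Lipschitz gradients $(w-\Pi w,\xi\pm1)$. The $G_\pm$ are $L$-Lipschitz for an absolute constant $L$. Since $\chi(\xi)\le|\xi\pm1|$ and $\big|\xi\pm|\xi|\big|\le2|\xi\pm1|$, we have $\|G_\pm\|\le4\|\nabla f_\pm\|$ everywhere.

At a consensus state, the average control is $\nabla f$ plus a vector orthogonal to it, and $\|(I-R)u_\ell\|=\sqrt2|\xi|\le2a$. Comparing an arbitrary state $\mathbf x$ with $R\mathbf x$ therefore gives

$$
D\ge a^2-(L+2)ab+(\eta_g-L)b^2\ge\tfrac12(a^2+b^2)
$$

for $\eta_g=L+\frac12+\frac12(L+2)^2$. Thus P5 holds at every state, with $\gamma_1=\gamma_2=\frac12$.

For $\rho>0$, take $\tau_\ell=2\rho(1+\rho)/(1+\rho^2)$ and any $\tau_g$. Start both agents at $(w,0)$ with $\|w\|=1+\rho$. They remain equal and keep $\xi=0$. For $0\le r\le\tau_\ell$,

$$
\|w(r)\|^2=(1+\rho-r\rho)^2+r^2\ge\frac{(1+\rho)^2}{1+\rho^2}>1 .
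$$

At $r=\tau_\ell$ the norm is again $1+\rho$, so the motion repeats up to a rotation. Hence $a=\|w\|-1\ge c_\rho$ for all time, for some $c_\rho>0$. Along this trajectory,

$$
\langle\nabla f_\pm,G_\pm\rangle=a^2,\qquad\|\nabla f_\pm\|^2=a^2+1,
$$

so P4 holds with $\alpha=c_\rho^2/(1+c_\rho^2)$.

As $\rho\to0$ we have $\tau_\ell\to0$, and every constant in P1–P5 except $\alpha$ stays fixed. For each $\rho$, the gap is bounded away from zero. Thus no positive threshold on the intervals that depends only on those other constants can guarantee convergence. This rules out the coefficients of [1, Lemmas 2 and 3], which omit $\alpha$ and are positive for small intervals. It also shows that the first inequality of P4 cannot be dropped.

**Example 3 (Position of the minimum).** Let $f_\pm(x)=\frac12\|x\|^2$ on $\mathbb R^2$, $G_\pm(x)=(I\pm J)x$, $\eta_g=1$ and $\tau_g=\tau_\ell=0$. Then P1–P4 hold at every state. States of the form $x_\pm=(\theta_1,\pm\theta_2)$ evolve by

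$$
\dot\theta_1=-\theta_1+\theta_2,\qquad\dot\theta_2=-\theta_1-2\theta_2 .
$$

Here $a^2=\theta_1^2$, $b^2=2\theta_2^2$ and $D=\theta_1^2+\theta_1\theta_2+4\theta_2^2$. The eigenvalues are $(-3\pm\mathrm i\sqrt3)/2$. On a nonzero solution, both $D$ and the gap are $\Theta(\mathrm e^{-3t})$, and each $\theta_j$ has infinitely many equally spaced zeros. Along this solution, P5 holds with

$$
\gamma_1=\frac{D}{2(a^2+\mathrm e^{-t^2})},\qquad\gamma_2=\frac{D}{2(b^2+\mathrm e^{-t^2})}.
$$

If $t_k$ is a zero of $\theta_j$, then the denominator of $\gamma_j$ is $\mathcal O(\mathrm e^{-t_k^2})$ on $[t_k,\,t_k+\mathrm e^{-t_k^2/2}]$. That interval contributes $\Omega(\mathrm e^{t_k^2/2-3t_k})$ to $\int\gamma_j$. Consequently $\max_j\big(\int_0^T\gamma_j\big)^{-1}$ decays faster than every exponential, while the smallest gap on $[0,T]$ is $\Theta(\mathrm e^{-3T})$.
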